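\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\opnorm}[1]{|\mkern-1.5mu|\mkern-1.5mu|#1|\mkern-1.5mu|\mkern-1.5mu|}
\newcommand{\cmin}{c_{\min}}
\newcommand{\cmax}{c_{\max}}
\newcommand{\hb}{\hat\beta}
\newcommand{\hl}{\hat\lambda}
\newcommand{\ol}{\lambda_\delta^*}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short proof of the calibration guarantee for\\
$\ell_1$-regularized logistic regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

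\begin{document}
\maketitle

\begin{abstract}
The tuning parameter of $\ell_1$-regularized logistic regression can be chosen
by comparing estimates along the solution path. Li and Lederer showed that this
choice attains the $\ell_\infty$-bound of an oracle up to a factor of three and
retains all sufficiently large coefficients. Their proof combines a primal-dual
witness, a preliminary $\ell_2$-bound, and a second-order expansion. In this
paper, we give a short, self-contained proof that uses none of these. A single
scalar controls the linearization error of the gradient, and the optimality
conditions yield a linear inequality for this scalar. The conclusions keep their
original constants, and the admissible range of tuning parameters grows by a
factor of at least fifty.
\end{abstract}

\section{Introduction}\label{sec:intro}

Classification problems with many candidate predictors are commonly approached
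by $\ell_1$-penalized logistic regression. Which predictors are selected depends
on a tuning parameter, and the value recommended by theory involves unknown
quantities. Li and Lederer~\cite{LL} proposed a data-driven choice that builds
on Lepski's method~\cite{Lepski} and on its adaptation to the Lasso~\cite{CLW}.
Their main theorem, Theorem~2 in~\cite{LL}, is a finite sample guarantee for
this choice. Nearly all of the work behind it goes into an $\ell_\infty$-bound
at a fixed tuning parameter, their Theorem~1.

The difficulty in that bound is that the assumptions concern the Hessian at the
true parameter, while the curvature of the logistic loss can vanish far from it.
The usual remedy is to show first that an estimator lies near the truth and to
linearize afterwards. Following Ravikumar, Wainwright, and
Lafferty~\cite{RWL}, the proof in~\cite{LL} constructs an auxiliary estimator on
the true support, bounds its $\ell_2$-error (for this step, it refers to the
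proof of Lemma~3 in~\cite{RWL}), deduces a bound on a Taylor remainder, checks
strict dual feasibility, and identifies the auxiliary estimator with the actual
one. The general theories in~\cite{LST,LSRC} have the same architecture.
Bach~\cite{Bach10} transfers results from least squares through self-concordant
expansions. Van de Geer and M\"uller~\cite{GM} work directly with the optimality
conditions of the full problem, but they too rely on a separate, localized
oracle inequality.

In this paper, we show that the preliminary stage can be skipped. We bound the
linearization error of the gradient, globally, by the symmetrized Bregman
divergence~$D$ between the estimate and the truth. The optimality conditions
then give an inequality of the form $D\le \text{constant}+5D/32$, which we solve
for~$D$. No auxiliary estimator, neighborhood, or restricted eigenvalue bound
appears.

The ingredients have precedents. Our Lemma~\ref{lem:lin} is a coordinatewise
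variant of an inequality of Bach~\cite[Appendix~B]{Bach14}, which bounds the
Taylor remainder of the gradient by that of the loss. Huang and Zhang~\cite{HZ}
combine the symmetrized Bregman divergence with the optimality conditions. The
vector~$v$ in our proof corresponds to the anti-projection that van de Geer and
B\"uhlmann~\cite[Lemmas~6.1 and~6.2]{GB} use for least squares. The passage from
a fixed to a selected tuning parameter is the argument of~\cite{CLW,LL},
unchanged. Our contribution is the observation that the first three ingredients
together make $D$ bound itself.

Section~\ref{sec:meth} states the results and compares their hypotheses with
those of~\cite{LL}. Section~\ref{sec:dis} explains what has been simplified.
The entire proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:ex} has two
examples on the hypotheses, which the proof does not use.

\medskip
\noindent\textit{Notation.}\quad We write $[p]=\{1,\dots,p\}$, $\supp(\beta)$
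for the set of indices of the non-zero coordinates of~$\beta$, and
$\norm{\cdot}_q$ for the $\ell_q$-norm. The induced matrix norm is
$\opnorm{\cdot}_q$; thus $\opnorm{M}_\infty=\opnorm{M^\T}_1$ is the largest
absolute row sum of~$M$, taken as zero if $M$ is empty. Index sets in subscripts
select subvectors and submatrices, with $X_A$ consisting of the columns of~$X$
in~$A$. The extreme eigenvalues of a symmetric matrix are $\Omega_{\min}$ and
$\Omega_{\max}$. The logistic function is $\sigma(t)=e^t/(1+e^t)$, so that
$\sigma'=\sigma(1-\sigma)$.

\section{Methodology}\label{sec:meth}

\subsection{Model and assumptions}

Let $X\in\R^{n\times p}$ have rows $x_1,\dots,x_n$ and entries $|X_{ij}|\le1$.
This covers the setting of~\cite{LL}, where the columns have unit Euclidean
norm. We regard $X$ as fixed; for a random design, all statements are
conditional on~$X$. The vector $Y=(y_1,\dots,y_n)^\T$ has independent
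coordinates in $\{0,1\}$ with
\[
 \Pr(y_i=1)=\sigma(x_i^\T\beta^*)\qquad(i\in[n])\,.
\]
We put $S=\supp(\beta^*)$, $s=|S|\ge1$, and
$\varepsilon_i=y_i-\sigma(x_i^\T\beta^*)$. For each $\lambda>0$, choose any
\begin{equation}\label{eq:est}
 \hb_\lambda\in\argmin_{\beta\in\R^p}\{L(\beta)+\lambda\norm{\beta}_1\}\,,
 \qquad
 L(\beta)=\frac1n\sum_{i=1}^n
 \big(\log(1+e^{x_i^\T\beta})-y_ix_i^\T\beta\big)\,.
\end{equation}
Minimizers exist because $L$ is continuous and non-negative. The conditions on
the design involve the positive semidefinite matrix
\[
 H=\nabla^2L(\beta^*)=X^\T WX/n\,,\qquad
 W=\diag\{\sigma'(x_1^\T\beta^*),\dots,\sigma'(x_n^\T\beta^*)\}\,.
\]

\begin{assumption}[Minimal eigenvalue condition]\label{ass:eig}
 $\cmin=\Omega_{\min}(H_{SS})>0$.
\end{assumption}

\begin{assumption}[Irrepresentability condition]\label{ass:irr}
 $\gamma=1-\opnorm{H_{S^cS}H_{SS}^{-1}}_\infty>0$.
\end{assumption}

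\noindent Assumption~\ref{ass:irr} is the standard condition of~\cite{RWL}, and
it is the one applied in the proof in~\cite{LL}. The display of the assumption
in~\cite{LL} has the transposed matrix inside the norm. This must be read as a
misprint: Example~\ref{ex:transpose} shows that both theorems would otherwise be
false.

\subsection{$\ell_\infty$-estimation and support recovery}

As in~\cite{LL}, define
\[
 \mathcal T_\lambda=\Big\{\frac{4(2-\gamma)}{n\gamma}
 \norm{X^\T\varepsilon}_\infty\le\lambda\Big\}\,,\qquad
 a=\frac{\opnorm{H_{SS}^{-1}}_\infty}{\opnorm{H_{SS}^{-1}}_2}\,.
\]
The events $\mathcal T_\lambda$ increase with~$\lambda$, and
$a/\cmin=\opnorm{H_{SS}^{-1}}_\infty$. We consider tuning parameters up to
\begin{equation}\label{eq:cap}
 \bar\lambda=\frac{\gamma\,\cmin}{8(2-\gamma)s}\,.
\end{equation}

\begin{theorem}[$\ell_\infty$-bound and support recovery]\label{thm:fixed}
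 Let Assumptions~\ref{ass:eig} and~\ref{ass:irr} hold, and let
 $0<\lambda\le\bar\lambda$. On~$\mathcal T_\lambda$, the minimizer
 in~\eqref{eq:est} is unique and satisfies
 \begin{enumerate}
  \item[(a)] $\norm{\hb_\lambda-\beta^*}_\infty\le1.5a\lambda/\cmin$;
  \item[(b)] $\supp(\hb_\lambda)\subset S$, with equality if
  $\min_{j\in S}|\beta_j^*|>1.5a\lambda/\cmin$.
 \end{enumerate}
\end{theorem}

\begin{remark}[The range of tuning parameters]
 Both theorems of~\cite{LL} are stated under the standing assumption, made in
 Section~2.2 there, that the tuning parameters satisfy
 \begin{equation}\label{eq:oldcap}
  \lambda\le\frac{\gamma\,\cmin^2}{100(2-\gamma)s\,\cmax}\,.
 \end{equation}
 The constant $\cmax$ enters their proof as an upper bound on
 $\Omega_{\max}(X_S^\T X_S/n)$. Since $\sigma'\le1/4$, we have
 $\cmin\le\cmax/4$, and so \eqref{eq:oldcap} implies
 $\lambda\le\bar\lambda/50$. Theorem~\ref{thm:fixed} therefore contains
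 Theorem~1 of~\cite{LL}.
\end{remark}

\subsection{Testing-based calibration}

Fix a finite, non-empty grid $\Lambda\subset(0,\infty)$. The next two
definitions are those of~\cite{LL}.

\begin{definition}[Oracle tuning parameter]
 For $\delta\in(0,1)$, let
 \[
  \ol=\min\{\lambda\in\Lambda:\Pr(\mathcal T_\lambda)\ge1-\delta\}\,,
 \]
 with $\ol=\infty$ if no grid point qualifies.
\end{definition}

\begin{definition}[Testing-based calibration]
 For a constant $C>0$, let
 \begin{equation}\label{eq:test}
  \hl=\min\big\{\lambda\in\Lambda:
  \norm{\hb_{\lambda'}-\hb_{\lambda''}}_\infty\le C(\lambda'+\lambda'')
  \text{ for all }\lambda',\lambda''\in\Lambda\cap[\lambda,\infty)\big\}
 \end{equation}
 and $\hat S=\{j\in[p]:|(\hb_{\hl})_j|\ge3C\hl\}$.
\end{definition}

\noindent The largest grid point always passes the test, so $\hl$ is well
defined. We can now state the main theorem.

\begin{theorem}[Optimality of the testing-based calibration]\label{thm:main}
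 Let Assumptions~\ref{ass:eig} and~\ref{ass:irr} hold, and let
 $\Lambda\subset(0,\bar\lambda]$, $\delta\in(0,1)$, and $C\ge1.5a/\cmin$. With
 probability at least $1-\delta$,
 \[
  \hl\le\ol\qquad\text{and}\qquad
  \norm{\hb_{\hl}-\beta^*}_\infty\le3C\ol\,.
 \]
 On the same event, $\hat S\supset S$ provided that
 $\min_{j\in S}|\beta_j^*|>6C\ol$.
\end{theorem}

\noindent This is Theorem~2 of~\cite{LL}, with the standing
assumption~\eqref{eq:oldcap} relaxed to $\lambda\le\bar\lambda$. There as here,
the restriction applies to the whole grid, because the $\ell_\infty$-bound is
invoked at every grid point above~$\ol$. Example~\ref{ex:grid} shows that
restricting $\ol$ alone would not be enough.

\section{Discussion}\label{sec:dis}

We have recovered the guarantees of~\cite{LL} from the mean value theorem, the
inequalities of H\"older and Cauchy--Schwarz, and the optimality conditions
of~\eqref{eq:est}. The saving comes from the form of the remainder bound. Write
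$\Delta$ for the estimation error and $g$ for the corresponding increment of the
gradient. A Taylor expansion bounds $g-H\Delta$ by a quadratic form in~$\Delta$,
which helps only after $\Delta$ has been shown to be small.
Lemma~\ref{lem:lin} bounds it by $D=\Delta^\T g$ instead. The optimality
conditions make $g$ of order~$\lambda$ wherever the minimizer lies, so this
bound is effectively linear in~$\Delta$ with a small coefficient, and it can be
absorbed. This is why the $\ell_2$-bound and the constant $\cmax$ disappear.

The witness disappears because a single consequence of irrepresentability,
inequality~\eqref{eq:vg} below, serves twice. It first removes the coordinates
outside~$S$ from the bound on~$D$, and it then shows that these coordinates
vanish. We have not weakened Assumptions~\ref{ass:eig} and~\ref{ass:irr}, and
the admissible values of~$C$ still depend on unknown quantities.

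\appendix
\section{Appendix}

\subsection{Proofs of the theorems}\label{app:proofs}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:fixed}, which needs one
lemma.

\begin{lemma}[Global bound for the linearization error]\label{lem:lin}
 For every $\Delta\in\R^p$, the vector
 $g=\nabla L(\beta^*+\Delta)-\nabla L(\beta^*)$ satisfies
 $\norm{g-H\Delta}_\infty\le\Delta^\T g$.
\end{lemma}

\begin{proof}
 Put $m_i=x_i^\T\beta^*$, $t_i=x_i^\T\Delta$, and
 $d_i=\sigma(m_i+t_i)-\sigma(m_i)$, so that $g=X^\T d/n$. By the mean value
 theorem, $d_i=\sigma'(\zeta_i)t_i$ for some $\zeta_i$ between $m_i$ and
 $m_i+t_i$. Since $q\mapsto q(1-q)$ is $1$-Lipschitz on $[0,1]$ and $\sigma$ is
 increasing,
 \[
  |d_i-\sigma'(m_i)t_i|=|t_i|\,|\sigma'(\zeta_i)-\sigma'(m_i)|
  \le|t_i|\,|\sigma(\zeta_i)-\sigma(m_i)|\le t_id_i\,.
 \]
 As $|X_{ij}|\le1$, we get for each $j\in[p]$
 \[
  |(g-H\Delta)_j|=\Big|\frac1n\sum_{i=1}^nX_{ij}\big(d_i-\sigma'(m_i)t_i\big)\Big|
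  \le\frac1n\sum_{i=1}^nt_id_i=\Delta^\T g\,.\qedhere
 \]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
 Let $\hb$ be any minimizer, and set
 \[
  \Delta=\hb-\beta^*,\qquad g=\nabla L(\hb)-\nabla L(\beta^*)\,,\qquad
  D=\Delta^\T g\,,\qquad
  \eta=\frac{\gamma\lambda}{4(2-\gamma)}\le\frac\lambda4\,.
 \]
 Optimality gives $\nabla L(\hb)=-\lambda z$, where $\norm{z}_\infty\le1$ and
 $z_j\hb_j=|\hb_j|$ for all~$j$. Hence $g=X^\T\varepsilon/n-\lambda z$, and
 $\norm{X^\T\varepsilon/n}_\infty\le\eta$ on~$\mathcal T_\lambda$. With
 Lemma~\ref{lem:lin}, this yields $D\ge0$ and
 \begin{equation}\label{eq:sup}
  \norm{g}_\infty\le\tfrac54\lambda\,,\qquad
  \norm{H\Delta}_\infty\le\tfrac54\lambda+D\,.
 \end{equation}

 \textbf{Step 1:} We split the error as $\Delta=u+v$, where
 \[
  u_S=H_{SS}^{-1}(H\Delta)_S\,,\quad u_{S^c}=0\,,\qquad
  v_S=-H_{SS}^{-1}H_{SS^c}\hb_{S^c}\,,\quad v_{S^c}=\hb_{S^c}\,.
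 \]
 Then $(Hv)_S=0$, so that $v^\T Hu=0$. Assumption~\ref{ass:irr} gives
 $\norm{v_S}_1\le(1-\gamma)\norm{v_{S^c}}_1$, and therefore
 \[
  v^\T z\ge\norm{v_{S^c}}_1-\norm{v_S}_1\ge\gamma\norm{v_{S^c}}_1
  \ge\frac{\gamma}{2-\gamma}\norm{v}_1=\frac{4\eta}{\lambda}\norm{v}_1\,.
 \]
 It follows that
 \begin{equation}\label{eq:vg}
  v^\T g\le\eta\norm{v}_1-\lambda v^\T z\le-3\eta\norm{v}_1\,.
 \end{equation}

 \textbf{Step 2:} We show that $D\le\eta$. By~\eqref{eq:vg}, the
 Cauchy--Schwarz inequality, and~\eqref{eq:sup},
 \[
  D\le u^\T g=g_S^\T H_{SS}^{-1}(H\Delta)_S
  \le\frac{s}{\cmin}\norm{g}_\infty\norm{H\Delta}_\infty
  \le\frac{s\lambda}{\cmin}\Big(\frac{25}{16}\lambda+\frac54D\Big)\,.
 \]
 The condition $\lambda\le\bar\lambda$ says that
 $s\lambda/\cmin\le\eta/(2\lambda)$, and $\eta/(2\lambda)\le1/8$. Thus
 $D\le\frac{25}{32}\eta+\frac5{32}D$, which gives $D\le\eta$.

 \textbf{Step 3:} We conclude. By Lemma~\ref{lem:lin}, \eqref{eq:vg}, and
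 Step~2,
 \[
  0\le v^\T Hv=v^\T H\Delta\le v^\T g+D\norm{v}_1\le-2\eta\norm{v}_1\,.
 \]
 Hence $v=0$, so $\supp(\hb)\subset S$ and $\Delta=u$. Now \eqref{eq:sup} and
 $D\le\lambda/4$ give
 \[
  \norm{\Delta}_\infty\le\opnorm{H_{SS}^{-1}}_\infty\norm{H\Delta}_\infty
  \le1.5a\lambda/\cmin\,.
 \]
 In particular, $\hb_j\ne0$ whenever $|\beta_j^*|>1.5a\lambda/\cmin$. This
 proves (a) and~(b). Finally, all minimizers lie in the subspace
 $\{\beta:\beta_{S^c}=0\}$. There $L$ is strictly convex, because $X_S$ has full
 column rank by Assumption~\ref{ass:eig}, so the minimizer is unique.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
 There is nothing to prove if $\ol=\infty$. Otherwise, we work on
 $\mathcal T_{\ol}$, which has probability at least $1-\delta$. On this event,
 Theorem~\ref{thm:fixed} gives $\norm{\hb_\lambda-\beta^*}_\infty\le C\lambda$
 for all grid points $\lambda\ge\ol$. By the triangle inequality, $\ol$ passes
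 the test in~\eqref{eq:test}, and so $\hl\le\ol$. The test at~$\hl$ then covers
 the pair $(\hl,\ol)$, whence
 \[
  \norm{\hb_{\hl}-\beta^*}_\infty
  \le\norm{\hb_{\hl}-\hb_{\ol}}_\infty+\norm{\hb_{\ol}-\beta^*}_\infty
  \le C(\hl+\ol)+C\ol\le3C\ol\,.
 \]
 If $|\beta_j^*|>6C\ol$, it follows that $|(\hb_{\hl})_j|>3C\ol\ge3C\hl$, and
 thus $j\in\hat S$.
\end{proof}

\subsection{Additional examples}\label{app:ex}

The following examples show that our reading of the hypotheses of~\cite{LL} is
forced at two points. Both designs have columns of unit Euclidean norm.

\begin{example}[The matrix in Assumption~\ref{ass:irr} cannot be transposed]
\label{ex:transpose}
 Let $X$ have the columns
 \[
  x^1=(1,1,1,0,0,0)^\T/\sqrt3\,,\qquad x^2=(0,0,0,1,1,1)^\T/\sqrt3\,,\qquad
  x^3=(x^1+x^2)/\sqrt2\,,
 \]
 and let $\beta^*=\sqrt3\log(2)\,(1,1,0)^\T$. All success probabilities
 equal~$2/3$, and Assumption~\ref{ass:eig} holds. The matrix
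 $H_{SS}^{-1}H_{SS^c}=(1,1)^\T/\sqrt2$ has row sums $1/\sqrt2$, so the
 transposed condition holds as well.

 The vector $(1,1,-\sqrt2)^\T$ lies in the kernel of~$X$. If
 $\beta_1,\beta_2>0$, subtracting a small positive multiple of it from~$\beta$
 preserves $L(\beta)$ and lowers $\norm{\beta}_1$. Hence
 $\norm{\hb_\lambda-\beta^*}_\infty\ge\sqrt3\log2$ for every $\lambda>0$ and
 every~$Y$. However, $X^\T\varepsilon=0$ when each half of the sample has exactly
 two successes, so $\Pr(\mathcal T_\lambda)\ge16/81$ for every $\lambda>0$. Both
 theorems thus fail for small~$\lambda$, with $\Lambda=\{\lambda\}$,
 $\delta=65/81$, and $C$ fixed.
\end{example}

\begin{example}[An upper bound on $\ol$ alone does not suffice]\label{ex:grid}
 Let $p$ be large, and let $e_1,\dots,e_p$ be the standard basis. The design
 consists of the row $x_1=(-\frac12,\frac1{10},\dots,\frac1{10})^\T$, three rows
 $e_1/2$, and $99$ rows $e_j/10$ for each $j\ge2$. Put $\beta_1^*=2\log2$ and
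 $\beta_j^*=10\log(50/49)$ for $j\ge2$, so that $S=[p]$ and $\gamma=1$. The
 three types of rows have success probabilities $1-\tau$, $2/3$, and $50/99$,
 where $\tau$ is exponentially small in~$p$. Therefore,
 \[
  nH=\diag\{\tfrac16,\tfrac{49}{198},\dots,\tfrac{49}{198}\}
  +\tau(1-\tau)x_1x_1^\T\,,
 \]
 which gives $\cmin\ge1/(6n)$ and $a/\cmin=(6+o(1))n$ as $p\to\infty$. We may
 thus take $C=10n$. Let $\Lambda=\{\lambda_1,\lambda_2\}$ with
 $\lambda_1=1/(np^3)$ and $\lambda_2=1/(10n)$. For large~$p$, the point
 $\lambda_1$ satisfies~\eqref{eq:oldcap} with
 $\cmax=\Omega_{\max}(X^\T X/n)\le p/n$.

 Let $b=(\frac12,\frac{51}{10},\dots,\frac{51}{10})^\T$. This is the value of
 $X^\T Y$ when $y_1=1$ and every other block of equal rows has its expected
 number of successes. Choose $\delta$ by $1-\delta=\Pr(X^\T Y=b)$. Since
 $X^\T\varepsilon=X^\T Y-b+\tau x_1$, the event $\{X^\T Y=b\}$ is contained in
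 $\mathcal T_{\lambda_1}$ for large~$p$, and so $\ol=\lambda_1$.

 Suppose that the conclusion of Theorem~\ref{thm:main} holds for some~$Y$. Then
 $\hl=\lambda_1$, and $\Delta=\hb_{\lambda_1}-\beta^*$ satisfies
 $\norm{\Delta}_\infty\le30/p^3$. The optimality conditions, the unit column
 norms, and $\sigma'\le1/4$ give
 $\norm{X^\T\varepsilon}_\infty\le n\lambda_1+\norm{\Delta}_1/4=O(p^{-2})$.
 Because $10(X^\T Y-b)$ has integer entries, this forces $X^\T Y=b$. In that
 case, $n\nabla L(0)=-(0,\frac1{10},\dots,\frac1{10})^\T$, so zero is a minimizer
 at~$\lambda_2$; it is the only one, as $X$ has full column rank. The test
 at~$\lambda_1$ now requires
 \[
  2\log2-30/p^3\le\norm{\hb_{\lambda_1}}_\infty
  \le C(\lambda_1+\lambda_2)=1+10/p^3\,,
 \]
 which is false for large~$p$. The conclusion therefore has probability zero.
\end{example}

\end{document}
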